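# LTLf Synthesis from Partial to Full Observability: A Linear-Size Reduction That Preserves All Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** LTLf synthesis under partial observability asks for a system that stops with its specification satisfied, although some inputs are hidden from it. Existing algorithms handle the hidden inputs inside an automaton construction, or move to a logic with second-order quantifiers. We ask whether they can be removed within LTLf itself, without changing the set of solutions. We show that they can, with a linear increase in formula length. The new formula is fully observable and has auxiliary inputs and outputs. Holding the auxiliary inputs false and using one auxiliary output as a stop signal turns its winning strategies into exactly the solutions of the original problem, step for step. Both kinds of auxiliary variables are needed. Without auxiliary inputs the formula may have to be exponentially long, and with no auxiliary output except the stop signal it may not exist. With a polynomial increase, the result extends to every specification formalism whose DFAs can be computed in doubly-exponential time. For LTL over infinite traces, preserving all solutions requires exponential length in the worst case, although polynomial size suffices if subformulas can be shared.

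## 1 Introduction

Reactive synthesis constructs a system from a temporal description of how it should interact with its environment [16]. In many applications the description mentions facts that the system cannot sense, which leads to synthesis under partial observability [12]. When the task has a finite horizon, it can be written in Linear Temporal Logic over finite traces (LTLf) [6]. Synthesis then reduces to a game on a finite automaton [7], and this has led to effective tools for the fully observable case [20].

De Giacomo and Vardi [8] solved LTLf synthesis under partial observability by a belief-state construction and by a projection-based construction. Tabajara and Vardi [17] implemented both and added a third approach, based on monadic second-order logic (MSO). These techniques were later adapted to unreliable inputs [11]. The current state of the art quantifies the hidden inputs on the fly, inside a modified synthesis tool [1].

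The MSO approach has a feature that the others lack. It rewrites the *specification*, by universally quantifying the hidden inputs, and the resulting fully observable problem has exactly the right strategies [17, Theorem 2]. The price is that the specification is no longer an LTLf formula. This suggests a question that, to our knowledge, has not been asked. *Can the hidden inputs be removed by a short LTLf formula that has the same strategies?*

Both versions of the problem are 2EXPTIME-complete [7, 8], so there is a polynomial reduction between the two decision problems. Such a reduction need only preserve a yes-or-no answer. We want a synthesized strategy to be usable as the original controller, with one step for each original step, and we want every original controller to arise in this way. There are reasons to doubt that this is possible. Hidden inputs can express properties that LTLf cannot. Also, the system's knowledge consists of exponentially many bits, which may change at every step, while a short formula has few variables in which to record them.

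This work makes the following contributions. Throughout, a finite-horizon solution must decide when to stop from what it has observed, as in the algorithms above.

First, we answer the question positively (Theorem 1). From $\varphi$ we construct a fully observable formula of length $O(|\varphi|)$, whose only temporal operators are $X$ and $F$. It has auxiliary outputs, on which the system justifies its behavior, and auxiliary inputs, on which the environment may dispute the justification. The auxiliary inputs are held false when the strategy is deployed. Memory is preserved up to a polynomial: a solution with $m$ states comes from a non-terminating transducer with at most $2m^3$ states.

Second, we show that both kinds of auxiliary variables are necessary (Theorem 2). With auxiliary outputs alone, the worst-case length is exponential. With auxiliary inputs and only a stop signal, there may be no suitable formula.

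Third, we give a polynomial-time version for any formalism whose DFAs can be computed in doubly-exponential time (Theorem 3). This includes the partially observable NFA specifications studied in [17].

Finally, we settle the question for LTL over infinite traces (Theorems 4 and 5). Polynomial size suffices if subformulas are shared, or if we only need some solution. Preserving all solutions without sharing requires exponential length in the worst case.

The closest earlier reduction is that of Bloem, Schewe and Khalimov [3] from CTL\* synthesis to LTL synthesis. It adds outputs that carry witnesses, and its formulas are exponential in the worst case. In conformant planning, Palacios and Geffner [14] compile uncertainty away at a cost exponential in a width parameter. Our constructions borrow several ideas. Letting an opponent challenge one piece of a long computation is standard in lower bounds for games [18] and in refereed computation [4, 9]. Comparing earlier positions with the last position of every prefix is a device of Bansal et al. [2]. The balancing argument in Section 6.2 was suggested by Gottlob's theorem on trees of NP queries [10].

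## 2 Preliminaries

**Linear Temporal Logic over Finite Traces.** Formulas are built from $\top$ and propositions using $\neg$, $\wedge$, $X$ and $U$, with the usual abbreviations, including $F$ and $G$. They are interpreted over nonempty finite traces [6]. The operator $X$ is strong, so $\neg X\top$ identifies the last position. The *length* $|\varphi|$ is the number of nodes in the syntax tree. We assume that a specification declares $O(|\varphi|)$ propositions.

**LTLf Synthesis.** Under full observability, with inputs $\mathcal X$ and outputs $\mathcal Y$, a strategy is a function $g:(2^{\mathcal X})^*\to 2^{\mathcal Y}$. On inputs $I_0I_1\ldots$ it produces the infinite trace whose letter at time $t$ is $I_t\cup g(I_0\ldots I_{t-1})$. It *realizes* $\psi$ if each of its traces has a prefix satisfying $\psi$ [7, 17].

Under partial observability, the inputs are split into $Obs$ and $Unobs$. Let $V=2^{Obs\cup\mathcal Y}$ be the alphabet of visible letters. A *terminating strategy* is a function $f:(2^{Obs})^*\to 2^{\mathcal Y}\cup\{\mathit{stop}\}$ that keeps returning $\mathit{stop}$ once it has done so. If it first stops at time $T$, its *play* is the visible word $v_0\ldots v_{T-1}$ produced until then. It is a *solution* of $L\subseteq V^*$ if it stops on every input sequence and all its plays belong to $L$.

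Let $L_\varphi$ be the set of nonempty visible words that satisfy $\varphi$ under every choice of the unobservable inputs. Synthesis under partial observability asks for a solution of $L_\varphi$. This is the definition in [1], and it is the problem solved by the three constructions in [17]. In particular, the stopping time cannot depend on hidden inputs.

The memory of a strategy is the number of states of a Moore transducer computing it. A transducer that realizes $\psi$ is non-terminating in the sense of [2]: it need not announce which prefix satisfies $\psi$.

**Compilations.** Consider a fully observable problem with inputs $Obs\cup\mathcal X'$ and outputs $\mathcal Y\cup\mathcal Y'$. The variables in $\mathcal X'\cup\mathcal Y'$ are *auxiliary*, and one output $d\in\mathcal Y'$ is the *stop signal*. An input is *quiet* if all variables of $\mathcal X'$ are false. The *restriction* $g{\downarrow}$ of a strategy $g$ runs $g$ on quiet inputs, copies its outputs in $\mathcal Y$, and stops when $g$ first raises $d$. It needs no more memory than $g$.

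**Definition 1 (Compilation).** A formula $\psi$ is a *compilation* of $L\subseteq V^*$ if
$$\{g{\downarrow} : g\text{ realizes }\psi\}=\{f : f\text{ is a solution of }L\}.$$

We call the inclusion from left to right *soundness*, and the other inclusion *completeness*.

**Symbolic NFAs.** A *symbolic NFA* $N$ over $V$ has state space $\{0,1\}^n$ and is given by propositional formulas $\mathit{Init}(s)$, $\mathit{Fin}(s)$ and $\Delta(s,v,u,s')$. There is a transition $s\xrightarrow{v}s'$ if $\Delta(s,v,u,s')$ holds for some value of the vector $u$. The size $|N|$ is the total length of these formulas plus the number of variables.

The complement of $L_\varphi$ has a symbolic NFA of size $O(|\varphi|)$. Take one state bit $s_\alpha$ for each subformula $\alpha$, and let $u$ range over the unobservable inputs. Let $\Delta$ be the conjunction of $s_\top$ and the constraints
$$s_p\leftrightarrow p,\qquad s_{\neg\alpha}\leftrightarrow\neg s_\alpha,\qquad s_{\alpha\wedge\beta}\leftrightarrow (s_\alpha\wedge s_\beta),$$
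$$s_{X\alpha}\leftrightarrow s'_\alpha,\qquad s_{\alpha U\beta}\leftrightarrow \big(s_\beta\vee(s_\alpha\wedge s'_{\alpha U\beta})\big).$$
The only final state is $0^n$. On a full trace, exactly one sequence of states obeys these constraints and ends in $0^n$, and it records the truth values of the subformulas. Taking $\mathit{Init}=\neg s_\varphi$ gives the required automaton. It is a symbolic counterpart of the NFA in the projection-based construction.

## 3 Compiling Unobservable Inputs Away

Fix a symbolic NFA $N$ with $n$ state bits, and let $L$ be the complement of its language. The system must establish that $N$ has no accepting run on its play. It could do so by publishing the reachable states of $N$ at every step, but this would take $2^n$ outputs. Instead, it will describe them only at occasional checkpoints, one state per step, while the play continues. The environment may dispute a statement by tracing a run of $N$ backwards. The formula checks only the latest move of the dispute, since each earlier move was the latest on a shorter prefix.

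### 3.1 The Formula

**Labels and Claims.** The auxiliary outputs are two bits $d,e$, two vectors $\ell,a$ of $n+1$ bits, and a vector $s$ of $n$ bits. We call $\ell_t$ the *label* of position $t$. Position $t$ *claims* a pair $(\lambda,\sigma)$ if

- $e_t=1$ and $(a_t,s_t)=(\lambda,\sigma)$, or
- $d_t=1$, $\ell_t=\lambda$, and $\sigma$ is a final state.

The intended meaning is that $N$ cannot be in state $\sigma$ just before reading the most recent position labeled $\lambda$. The system may choose labels and claims freely.

**Audits.** The auxiliary inputs are two bits $c,z$, two labels $\lambda,\mu$, a state $\sigma$, a visible letter $\nu$, and a copy of the vector $u$. The environment opens an *audit* by raising $c$, which it must then keep true. Positions with $c=0$ are *real*, and the others are *audit moves*. Raising $z$ during an audit closes it.

Suppose that the real positions are $0,\ldots,t$, where $t=-1$ is allowed. The audit move at position $j>t$ is *legal* if the following three conditions hold.

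**(A)** If $j=t+1$, then $t\ge0$ and position $t$ claims $(\lambda_j,\sigma_j)$. Otherwise, $\lambda_j=\mu_{j-1}$ and $\Delta(\sigma_j,\nu_{j-1},u_{j-1},\sigma_{j-1})$ holds.

**(B)** Some real position has label $\lambda_j$. If $p$ is the latest one, then no position in $[p,t-1]$ claims $(\lambda_j,\sigma_j)$. We say that the move *points to* $p$.

**(C)** Say that the move *copies correctly* if $p\ge1$, $\mu_j=\ell_{p-1}$ and $\nu_j=v_{p-1}$. If $z_j=0$, the move must copy correctly. If $z_j=1$, then either $p=0$ and $\sigma_j$ is initial, or the move copies correctly and the label $\ell_{p-1}$ occurs again in $[p,t]$.

Thus the environment walks backwards from the disputed claim, avoiding pairs that were claimed earlier. It succeeds if it reaches an initial state, or if the system has reused a label that the walk still needs.

**Encoding in LTLf.** Write $\langle\alpha\rangle$ for $F(\alpha\wedge\neg X\top)$, the value of $\alpha$ at the last position. We apply this notation bitwise, so $\ell=\langle\lambda\rangle$ is a conjunction of $n+1$ equivalences of constant length. Let $v$ denote the vector of visible propositions. Define

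$$
\begin{aligned}
\mathit{Claim}={}&\big(e\wedge a=\langle\lambda\rangle\wedge s=\langle\sigma\rangle\big)\vee\big(d\wedge \ell=\langle\lambda\rangle\wedge\langle \mathit{Fin}(\sigma)\rangle\big)\\
\mathit{Link}={}&F\Big(X\neg X\top\wedge(\neg c\to \mathit{Claim})\wedge\big(c\to(\mu=\langle\lambda\rangle\wedge\Delta(\langle\sigma\rangle,\nu,u,\sigma))\big)\Big)\\
\mathit{Here}={}&\neg c\wedge \ell=\langle\lambda\rangle\wedge\neg XF(\neg c\wedge\ell=\langle\lambda\rangle)\wedge\neg F(\mathit{Claim}\wedge X\neg c)\\
\mathit{Before}={}&\ell=\langle\mu\rangle\wedge v=\langle\nu\rangle\wedge X\,\mathit{Here}\\
\mathit{Close}={}&\big(\mathit{Here}\wedge\langle \mathit{Init}(\sigma)\rangle\big)\vee F\big(\mathit{Before}\wedge XF(\neg c\wedge\ell=\langle\mu\rangle)\big)\\
\mathit{Legal}={}&\mathit{Link}\wedge(\langle z\rangle\to \mathit{Close})\wedge(\neg\langle z\rangle\to F\,\mathit{Before}).
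\end{aligned}
$$

Consider a trace consisting of real positions followed by audit moves. The formula $\mathit{Link}$ expresses (A) for the last move. The formula $\mathit{Here}$ holds exactly at a position $p$ as in (B). The formula $\mathit{Before}$ holds at $p-1$ exactly when the move also copies correctly. Hence $\mathit{Legal}$ holds at position $0$ iff the last move is legal. The full specification is

$$\psi_N\;=\;F\big((d\vee c)\wedge X\neg c\big)\;\vee\;\big(\langle c\rangle\wedge\neg F(c\wedge z\wedge X\top)\wedge\neg \mathit{Legal}\big).$$

The system wins if its stop signal goes undisputed, if the environment lowers $c$, or if the environment makes an illegal move without having closed the audit earlier. Each of the formulas above occurs a constant number of times in $\psi_N$, so $|\psi_N|=O(|N|)$.

### 3.2 Soundness

Let $g$ realize $\psi_N$. On quiet inputs no prefix satisfies $\psi_N$ until $d$ has been raised, so $g{\downarrow}$ always stops. Suppose that it has a play $v_0\ldots v_{T-1}\notin L$, and fix an accepting run $r_0,\ldots,r_T$ of $N$ on this play. Consider a corresponding quiet trace of $g$. Its first position with $d$ is $T$.

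Call a position $t\le T$ *exposed* if it claims $(\ell_p,r_p)$ for some $p\le t$ that is the latest position in $[0,t]$ with label $\ell_p$. Position $T$ is exposed, with $p=T$. Let $t$ be the first exposed position, and let $p_0$ witness this.

The environment follows the quiet trace through position $t$ and then keeps $c$ true forever. For $p=p_0,p_0-1,\ldots$, it plays $(\lambda,\sigma)=(\ell_p,r_p)$. If $p\ge1$, it also plays $\mu=\ell_{p-1}$, $\nu=v_{p-1}$, and a value of $u$ witnessing the transition from $r_{p-1}$ to $r_p$. It raises $z$ as soon as $p=0$ or $\ell_{p-1}$ occurs again in $[p,t]$.

By the choice of $p_0$ and the rule for raising $z$, every position $p$ visited is the latest real position with its label. Conditions (A) and (C) therefore hold by construction. If some $t'\in[p,t-1]$ claimed $(\ell_p,r_p)$, then $t'$ would be exposed, contrary to the choice of $t$. So (B) holds too.

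All moves up to and including the closing move are legal, so no prefix satisfies the second disjunct of $\psi_N$. No prefix satisfies the first disjunct either, because $c$ is never lowered and $d$ is false before $t$. This contradicts the assumption that $g$ realizes $\psi_N$.

### 3.3 Completeness

Let $f$ be a solution of $L$. By König's lemma its plays have bounded length, so it has a finite transducer. Fix any such transducer, with $m$ states.

For a transducer state $q$, let $K(q)$ be the set of states that $N$ can reach on some prefix of a play leading the transducer to $q$. Along a play with transducer states $q_0,\ldots,q_T$, write $K_p=K(q_p)$. These sets have three properties:

- $K_0$ contains every initial state.
- If $\sigma\in K_p$ and $\sigma\xrightarrow{v_p}\sigma'$, then $\sigma'\in K_{p+1}$.
- $K_T$ contains no final state, since any prefix of a play that leads to $q_T$ is a complete play.

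**The Strategy.** The strategy $g$ ignores the auxiliary inputs. It follows $f$ and raises $d$ when $f$ stops, so $g{\downarrow}=f$. Let $B=2^n$. The remaining outputs depend on the size of the transducer.

If $m\le B$, the label $\ell_t$ is a binary code of $q_t$, and $e$ is always false. The states $q_0,\ldots,q_T$ are distinct, since a repetition would let the environment keep $f$ running forever. This strategy has $m$ states.

If $m>B$, let $\ell_t=t\bmod 2B$. At time $t=jB+i$, where $0\le i<B$, the strategy outputs $a=\ell_{jB}$ and $s=i$, reading $i$ as a state of $N$. It raises $e$ iff $i\notin K_{jB}$. It needs to remember only $q_t$, $q_{jB}$ and $t\bmod 2B$, which takes at most $2Bm^2\le 2m^3$ states.

For $t\le T$, put $b=0$ in the first case and $b=\max(0,\lfloor t/B\rfloor-1)\,B$ in the second. In both cases:

1. The labels $\ell_b,\ldots,\ell_t$ are distinct.
2. Every claim at $t$ has the form $(\ell_p,\sigma)$ with $p\in[b,t]$ and $\sigma\notin K_p$.
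3. If $b>0$, every pair $(\ell_b,\sigma)$ with $\sigma\notin K_b$ is claimed in $[b,t-1]$.

**Every Audit Fails.** Suppose that some trace of $g$ has no prefix satisfying $\psi_N$. Then $c$ is never lowered, and it is true at time $T+1$. So the real positions are $0,\ldots,t$ for some $t\le T$. Moreover, every audit move that is not preceded by a closing move is legal. By (A), we have $t\ge0$. By properties 1 and 2, the first audit move points to some $p\in[b,t]$ and has a state $\sigma\notin K_p$.

Consider any legal move of this kind that is not preceded by a closing move. If $p=b>0$, property 3 contradicts (B). If $p=b=0$, then (C) requires $\sigma$ to be initial, contrary to $\sigma\notin K_0$. Hence $p>b$.

By property 1, the label $\ell_{p-1}$ does not occur in $[p,t]$. So (C) forces $z=0$ and a correct copy. The next move is therefore legal as well. By (A) it points to $p-1$, and its state $\sigma'$ satisfies $\sigma'\xrightarrow{v_{p-1}}\sigma$. Since $\sigma\notin K_p$, we get $\sigma'\notin K_{p-1}$.

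Repeating the argument gives an infinite decreasing sequence in $[b,t]$, which is impossible. Thus $g$ realizes $\psi_N$, and we have proved the following.

**Theorem 1.** *For every symbolic NFA $N$, the formula $\psi_N$ is a compilation of the complement of its language. In particular, for every LTLf specification $\varphi$ with unobservable inputs, a compilation of $L_\varphi$ of length $O(|\varphi|)$, with temporal operators $X$ and $F$ only, can be computed in polynomial time. Every solution with $m$ states is the restriction of a realizing strategy with at most $2m^3$ states.*

## 4 The Need for Auxiliary Variables

The audit never takes place once the strategy is deployed, and nobody then reads the labels. We now show that a compilation nevertheless needs both kinds of auxiliary variables.

**Without Auxiliary Outputs.** Let $Obs=\mathcal Y=\emptyset$, let $u$ be unobservable, and take
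$$\varphi=\neg\big(u\wedge G(X\top\to(Xu\leftrightarrow\neg u))\wedge\langle u\rangle\big).$$
The solutions are the strategies that stop at a positive even time. Suppose that $\psi$ is a compilation whose only auxiliary output is $d$.

We use the standard fact that, for a letter $a$, a finite word $\rho$ and $k\ge|\psi|$, the traces $a^k\rho$ and $a^{k+1}\rho$ agree on $\psi$. It follows by induction on the formula.

Choose an even $T>|\psi|$ and a realizing strategy $g$ whose restriction stops at $T$. Define $g'(\emptyset^Th)=g(\emptyset^{T-1}h)$ for all $h$, and let $g'$ agree with $g$ on all other histories. Every trace of $g'$ is either a trace of $g$, or has the form $\emptyset^T\xi$ where $\emptyset^{T-1}\xi$ is a trace of $g$. By the fact above, $g'$ realizes $\psi$. Its restriction stops at the odd time $T+1$, a contradiction.

**Without Auxiliary Inputs.** An exponential compilation always exists. Introduce an output $k_\sigma$ for each state $\sigma$ of $N$, and take
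$$Fd\;\wedge\bigwedge_{\sigma\text{ initial}}k_\sigma\;\wedge\;G\Big(X\top\to\bigwedge_{\sigma\xrightarrow{\nu}\sigma'}\big((k_\sigma\wedge v=\nu)\to Xk_{\sigma'}\big)\Big)\wedge G\Big(d\to\bigwedge_{\sigma\text{ final}}\neg k_\sigma\Big).$$
On a satisfying prefix the marked states include all reachable ones, which gives soundness. Marking exactly the reachable states gives completeness.

For the lower bound we use a counter with $2^n$ digits. There are no observable inputs. The outputs are an $n$-bit address $y$, carry bits for incrementing $y$, a digit $w$, and a carry $r$. A formula $\mathit{Count}$ of length $O(n)$ requires the following:

- The address starts at $0$ and increases by one modulo $2^n$ at each step.
- The carry $r$ holds where $y=0$, and elsewhere equals the previous value of $r\wedge w$.
- The last position satisfies $y=2^n-1$ and $r\wedge w$.

Let $u$ be a vector of $n$ unobservable inputs, and let $\mathit{Const}$ say that it never changes. Write $\mathit{at}$ for $y=u$, and $\mathit{first}(\beta)$ for $\neg \mathit{at}\;U\,(\mathit{at}\wedge\beta)$. Define
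$$
\begin{aligned}
\varphi_n=\mathit{Count}\wedge\Big(\mathit{Const}\to\big(&\neg \mathit{first}(w)\wedge G((\mathit{at}\wedge(w\oplus r))\to\neg X\mathit{first}(\neg w))\\
&\wedge G((\mathit{at}\wedge\neg(w\oplus r))\to\neg X\mathit{first}(w))\big)\Big).
\end{aligned}
$$
In a word of $L_{\varphi_n}$, consecutive blocks of $2^n$ digits spell consecutive binary numbers, beginning with zero and ending with all ones. So $L_{\varphi_n}$ has a solution, and every solution runs for at least $2^{2^n}$ steps.

A compilation $\psi$ without auxiliary inputs has no inputs at all. Since it is realizable, it is satisfiable. The construction in Section 2, with $\mathit{Init}=s_\psi$, gives an NFA for $\psi$ with at most $2^{|\psi|}$ states. Hence $\psi$ has a model of length at most $2^{|\psi|}$. The strategy that outputs this model and then raises $d$ realizes $\psi$, and its restriction stops by time $2^{|\psi|}$. Soundness forces $|\psi|\ge2^n$.

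**Theorem 2.**

*(a) For some LTLf formula $\varphi$, the language $L_\varphi$ has no compilation whose only auxiliary output is the stop signal.*

*(b) Every $L_\varphi$ has a compilation of length $2^{O(|\varphi|)}$ without auxiliary inputs. There are formulas $\varphi_n$ of length $O(n)$ for which every such compilation has length at least $2^n$.*

## 5 Other Finite-Horizon Specifications

Checkpoints can also describe the states of an arbitrary DFA. Suppose that from a specification $x$ we can compute $Obs$ and $\mathcal Y$ in polynomial time, and a DFA $A_x$ over $V$ in time $2^{2^{\mathrm{poly}(|x|)}}$. We define an intermediate language $L'$ and apply Theorem 1 to it.

**Publishing States.** Choose $B=2^{\mathrm{poly}(|x|)}$ so that the states of $A_x$ have $B$-bit codes. Add outputs $d',w$ and an input $c'$. During block $j$, which consists of positions $jB,\ldots,jB+B-1$, the system is meant to write on $w$ the code of the state of $A_x$ at time $jB$.

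The first phase ends at the first position $t$ where $d'$ or $c'$ holds. Let $j=\lfloor t/B\rfloor$ and $b=\max(0,j-1)B$. The *record* consists of a bit saying whether $j=0$, the bit $d'_t$, and the pairs $(v_p,w_p)$ for $b\le p\le t$.

To check a record, start $A_x$ at time $b$. If $j=0$, use its initial state. Otherwise use the state coded by $w_b\ldots w_{b+B-1}$, rejecting if there is none. Run it on $v_b\ldots v_{t-1}$. The record is *valid* if

- $w_{jB}\ldots w_t$ is a prefix of the code of the state reached at time $jB$, and
- when $d'_t=1$, the state reached at time $t$ is accepting.

Records have exponential length, and validity is decidable in time doubly exponential in $|x|$. Since $\mathrm{ASPACE}(S)=\mathrm{DTIME}(2^{O(S)})$ [5], a fixed alternating Turing machine $M$ decides it from $x$ and the record in space $E=2^{\mathrm{poly}(|x|)}$. We assume that $M$ has one tape and binary branching, and that halting configurations repeat.

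**Settling Disputes.** From time $t+1$, the system uses further outputs to write configurations of $M$, one cell per step and $E$ cells per configuration. It must begin with the initial configuration for $x$ and the record, in which each pair occupies a fixed number of cells. At the first cell of every configuration, each player supplies a choice bit. The system's bit selects the successor of an existential configuration, and the environment's bit selects that of a universal one. Let $L'$ consist of the words that follow these rules and end with the last cell of an accepting configuration. The system can force such an ending iff the record is valid.

Restrict solutions of $L'$ by holding the added inputs false and using $d'$ as the stop signal. We claim that the results are exactly the solutions of $L(A_x)$.

Given a solution of $L(A_x)$, the system follows it, publishes the true codes, and raises $d'$ when it stops. Every record is then valid, so this extends to a solution of $L'$.

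Conversely, on quiet inputs a solution of $L'$ must raise $d'$ before stopping. Let $T$ be the first time it does so. The environment could raise $c'$ at any $t\le T$ without affecting the outputs through time $t$, so all these records are valid. By induction on $j$, every completed block carries the code of the true state at its start. Validity at $T$ then says that $A_x$ accepts $v_0\ldots v_{T-1}$.

**Polynomial Size.** The complement of $L'$ is accepted by an NFA with polynomially many state bits. It tracks the phase, counters modulo $B$ and $E$, the length and the two leading bits of the record, the current choice bits, and whether the current configuration is accepting. It accepts if the word does not end as required, or if it finds a wrong cell in one of three ways:

- A cell of the first configuration outside the recorded pairs is determined by $x$ and the tracked data, and is checked directly.
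- To check a recorded pair, the NFA guesses a position $p$ in the first phase. It stores $(v_p,w_p)$, the offset $p\bmod B$, and the number of block boundaries passed in the rest of that phase, capped at two. These determine whether the pair belongs to the record and which cells must hold it.
- To check a later configuration, it guesses an index $i$ and stores cells $i-1,i,i+1$ and the choice bits. These determine cell $i$ of the next configuration.

A correct word triggers none of these checks, and the first incorrect configuration triggers one. The transitions are computed by a circuit constructible in polynomial time. Placing the guesses and gate values in the vector $u$ gives a symbolic NFA of polynomial size.

Theorem 1 now yields a compilation $\psi$ of $L'$. Regard all added variables as auxiliary, and take $d'$ as the stop signal. The two restrictions compose, because a solution of $L'$ raises $d'$ before stopping on quiet inputs. So $\psi$ is a compilation of $L(A_x)$.

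**Theorem 3.** *Suppose that the visible propositions of a specification $x$ are computable in polynomial time, and a DFA $A_x$ over them in time $2^{2^{\mathrm{poly}(|x|)}}$. Then an LTLf compilation of $L(A_x)$ is computable from $x$ in polynomial time.*

By the constructions of [8], this covers partially observable specifications given in LDLf, as NFAs, or as alternating automata. It also covers LTLf synthesis under unreliable input [11].

## 6 Partial Observability over Infinite Traces

In this section strategies run forever and there is no stop signal. A strategy is a solution of $L\subseteq V^\omega$ if all its traces lie in $L$. It realizes an LTL formula if all its traces satisfy the formula. The language $L_\varphi$, restrictions and compilations are otherwise defined as before. A deterministic parity automaton (DPA) accepts when the largest priority seen infinitely often is even.

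### 6.1 Upper Bounds

Suppose that a DPA $D_x$ is computable in doubly-exponential time, and that its priorities are $k$-bit numbers, for a given $k$ polynomial in $|x|$. Add a $k$-bit output $\pi$. Let $L_{\rm fin}$ consist of the finite words in which every $\pi_t$ is the priority of the state reached on $v_0\ldots v_{t-1}$. Theorem 3 gives an LTLf compilation $\psi$ of $L_{\rm fin}$, with stop signal $d$.

Add an auxiliary output $\mathit{alive}$. There is an LTL formula $\psi^\omega$, of length $O(|\psi|)$, saying that $\mathit{alive}$ holds exactly on a nonempty finite prefix and that this prefix satisfies $\psi$ [6]. Add also a fresh auxiliary input $\iota$, and let $\mathit{quiet}$ say that all auxiliary inputs, including $\iota$, are false. Let $\mathit{Par}$ say that the largest value taken infinitely often by $\pi$ is even. We claim that
$$\Psi=\big(G\,\mathit{quiet}\to(G\neg d\wedge \mathit{Par})\big)\wedge\big(F\neg \mathit{quiet}\to\psi^\omega\big)$$
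is a compilation of $L(D_x)$.

**Soundness.** Let $g$ realize $\Psi$. Feeding it $\iota=1$ at time $T$ only gives a strategy $g_T$ that realizes $\psi$. On quiet inputs, $g_T$ has the same outputs as $g$ through time $T$, and so does not raise $d$ by then. Since $g_T{\downarrow}$ is a solution of $L_{\rm fin}$, the priorities through time $T$ are correct. This holds for every $T$. Hence $\mathit{Par}$ implies that $D_x$ accepts every trace of $g{\downarrow}$.

**Completeness.** Let $f$ be a solution of $L(D_x)$. Let $f_T$ follow $f$, output the correct priorities, and stop at time $T$. Choose $g_T$ realizing $\psi$ with $g_T{\downarrow}=f_T$. By compactness, a subsequence of the $g_T$ converges pointwise to a strategy $g_\infty$.

Let $g$ follow $g_\infty$ while the inputs are quiet. At the first history $h$ that is not quiet, it switches permanently to some $g_T$ that agrees with $g_\infty$ on all prefixes of $h$, ignoring $\iota$. The resulting trace is a trace of $g_T$, so it has a prefix satisfying $\psi$. The strategy lowers $\mathit{alive}$ immediately after the first such prefix. On quiet inputs, $g$ follows $f$, outputs the correct priorities, and never raises $d$. Thus $g$ realizes $\Psi$ and $g{\downarrow}=f$.

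**Size.** Writing $\mathit{Par}$ as $\bigvee_{j\text{ even}}(GF(\pi=j)\wedge FG(\pi\le j))$ takes length $O(k2^k)$. Alternatively, list the bits $\pi^1,\ldots,\pi^k$ from the most significant, and define
$$\mathit{eq}_0=\top,\qquad \mathit{top}_i=GF(\mathit{eq}_{i-1}\wedge\pi^i),\qquad \mathit{eq}_i=\mathit{eq}_{i-1}\wedge(\pi^i\leftrightarrow \mathit{top}_i).$$
By induction, $\mathit{top}_i$ is the $i$-th bit of the largest recurring value. So $\mathit{Par}=\neg \mathit{top}_k$ has $O(k)$ distinct subformulas.

For an LTL formula $\varphi$, we obtain a DPA for $L_\varphi$ by projecting a Büchi automaton for $\neg\varphi$, determinizing and complementing. Determinizing an $r$-state Büchi automaton gives $2^{O(r\log r)}$ states and $O(r)$ priorities [15]. So the construction takes doubly-exponential time, with $k=O(|\varphi|)$.

In doubly-exponential time we can also solve the parity game on this DPA and compute one finite-state solution, if there is any. We may then take $D_x$ to accept just the traces of that solution, or nothing if there is none. This automaton needs only $k=1$.

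**Theorem 4.** *Let $\varphi$ be an LTL specification with unobservable inputs.*

*(a) A compilation of $L_\varphi$, represented with shared subformulas, is computable in polynomial time. There is also a compilation of length $2^{O(|\varphi|)}$.*

*(b) One can compute in polynomial time an LTL formula of polynomial length that is realizable iff $L_\varphi$ has a solution, and whose realizing strategies all restrict to solutions.*

### 6.2 Lower Bound

We now show that the exponential length in Theorem 4(a) cannot be avoided. The obstacle is the number of priorities. A *flower with $m$ petals* for an $\omega$-language is a finite word $w_0$ together with nonempty words $w_1,\ldots,w_m$, such that $w_0w_{i_1}w_{i_2}\ldots$ belongs to the language iff $\limsup_j i_j$ has a fixed parity. We use two known facts.

- A regular $\omega$-language with no flower of more than $m\geq1$ petals has a DPA with $O(m)$ priorities [13, 19].
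- Consider the binary trees labeled by $\{0,\ldots,m-1\}$ in which the largest recurring label on every path is even. A nondeterministic parity tree automaton for this set needs $\Omega(m)$ priorities. Indeed, its nondeterministic index equals the deterministic index of the path condition [13], which is $\Omega(m)$ [19].

We first bound the number of petals for an LTL formula $\Psi$ in terms of its length. Fix a flower for $\Psi$ with $m$ petals.

**Local Properties.** Call $w_{i_1}w_{i_2}\ldots$ *$k$-rich* if all its indices lie in $\{1,\ldots,k\}$ and every finite sequence over this set occurs as a factor of $i_1i_2\ldots$. Let $R_k$ be the set of suffixes of $k$-rich words. Every finite prefix of a word in $R_k$ occurs as a factor in every word of $R_{k'}$, for $k'\ge k$.

For an interval $J\subseteq[1,m]$, put $R_J=\bigcup_{k\in J}R_k$. This set is closed under suffixes. A property of infinite words is *local on $J$* if every $\xi\in R_J$ has a finite prefix such that all words of $R_J$ with this prefix agree with $\xi$ on the property. Locality passes to subintervals, and is preserved by $\neg$, $\wedge$ and $X$. We need two more observations.

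**(F)** If $\alpha$ is local on $J$, then $J$ splits into at most two intervals $J'$ such that $F\alpha$ is constant on each $R_{J'}$. To see this, take the least $k\in J$, if any, such that $\alpha$ holds on some word of $R_k$. Below $k$, the formula $F\alpha$ is false. From $k$ on, every word contains the deciding prefix of that word, so $F\alpha$ is true.

**(U)** If $\alpha$ and $\beta$ are local on $J$, and one of $F\neg\alpha$ and $F\beta$ holds throughout $R_J$, then $\alpha U\beta$ is local on $J$. Its value is determined by the values of $\alpha$ and $\beta$ up to the first position satisfying $\neg\alpha\vee\beta$.

**Counting Intervals.** A *context* $C$ is a formula with one occurrence of a hole $\square$, which does not count towards its length. If two formulas agree on $R_J$, they still agree there after being placed in $C$. We distinguish two kinds of contexts.

- $C$ is *smooth on $J$* if, whenever $\alpha$ is local on a subinterval $J'$, so is $C[\alpha]$.
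- $C$ is a *switch on $J$* if there are formulas $\beta_0,\beta_1$, local on $J$, with the following property. Whenever $\alpha$ is local on a subinterval $J'$, this subinterval splits into at most two intervals $J''$ such that $C[\alpha]$ coincides on each $R_{J''}$ with $\beta_0$ or with $\beta_1$.

The *cost* $\kappa(\alpha)$ of a formula is the least number of intervals in a partition of $[1,m]$ such that $\alpha$ is local on each. The cost $\kappa(C)$ of a context is defined in the same way, requiring $C$ to be smooth or a switch on each interval. Atoms and the bare hole have cost $1$. Two partitions with $a$ and $b$ intervals have a common refinement with at most $a+b$ intervals. This gives four bounds.

1. Unary operators do not increase the cost of a formula, and a binary operator applied to $\alpha,\beta$ has cost at most $2(\kappa(\alpha)+\kappa(\beta))$. For $\alpha U\beta$, split according to $F\beta$. On each part, either (U) applies or the formula is false.

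2. $\kappa(C[\alpha])\le2(\kappa(C)+\kappa(\alpha))$, directly from the definitions.

3. Call a context *elementary* if its hole is a child of the root. Its cost is $1$ if the root is unary, and at most $2\kappa(\beta)$ if the other child is $\beta$. Conjunction is smooth where $\beta$ is local. For $\square\,U\beta$, split according to $F\beta$; the context is smooth on both parts. For $\beta\,U\square$, split according to $F\neg\beta$. Where this holds, the context is smooth by (U). Where it fails, the context equals $F\square$, which is a switch between $\bot$ and $\top$ by (F).

4. $\kappa(C_1[C_2])\le3(\kappa(C_1)+\kappa(C_2))$. Consider an interval of the common refinement. If $C_2$ is smooth, the composition is of the same kind as $C_1$. If $C_2$ is a switch between $\beta_0$ and $\beta_1$, then at most two cuts make both $C_1[\beta_0]$ and $C_1[\beta_1]$ local. On each resulting part, the composition is a switch between these two formulas.

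**Balancing.** Let $H(n)$ be the largest cost of a formula or context of length at most $n$, so $H(n)=1$ for $0\le n<1$. Write $h=H(n/2)$.

In a formula of length in $(n/2,n]$, choose a minimal subformula of length greater than $n/2$. Its children and its surrounding context have length at most $n/2$. By bounds 1 and 2, the formula has cost at most $2(h+4h)=10h$.

In a context of length in $(n/2,n]$, choose the lowest ancestor of the hole whose subtree has length greater than $n/2$. This writes the context as $C_1[C_0[C_2]]$, where $C_0$ is elementary and $C_1,C_2$ have length at most $n/2$. By bound 3 and the previous paragraph, $\kappa(C_0)\le20h$. By bound 4, the total cost is at most $3(h+3(20h+h))=192h$.

Thus $H(n)\le192\,H(n/2)$, and $H(n)=O(n^8)$. It follows that $[1,m]$ has a partition into $O(|\Psi|^9)$ intervals on which all subformulas of $\Psi$ are local. Whether $w_0\xi$ satisfies $\Psi$ depends only on which subformulas $\xi$ satisfies, so this property of $\xi$ is also local on each interval.

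No interval can contain both $k$ and $k+1$. Every prefix of a $k$-rich word extends to a $(k+1)$-rich word, and the flower gives these two words opposite answers. Hence $m=O(|\Psi|^9)$, and $\Psi$ has a DPA with $O(|\Psi|^9)$ priorities.

**A Specification with Many Priorities.** Take one observable input, an $n$-bit output $y$, and an $n$-bit unobservable input $u$. Let $\mathit{Const}$ say that $u$ never changes, and define
$$\varphi_n=\neg\big(\mathit{Const}\wedge(u\text{ is odd})\wedge GF(y=u)\wedge FG(y\le u)\big).$$
Comparing the numbers from the most significant bit gives $|\varphi_n|=O(n)$. Viewed as binary trees, the solutions are exactly the trees in the second fact above, with $m=2^n$.

Let $\Psi$ be a compilation of $L_{\varphi_n}$. Take a DPA for $\Psi$ with $O(|\Psi|^9)$ priorities, and let $W$ be the set of states from which the system wins its synthesis game. We build a nondeterministic tree automaton with state space $W$ and the same initial state and priorities. At a node labeled $y$, it guesses auxiliary outputs such that every input, quiet or not, leads to a state of $W$. It sends the two quiet successors to the two children.

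Every strategy realizing $\Psi$ gives an accepting run on its restriction. Conversely, an accepting run gives a realizing strategy with that restriction: follow the run while the inputs are quiet, and switch to a winning strategy from $W$ otherwise. So the tree automaton accepts exactly the solutions of $L_{\varphi_n}$, and therefore $|\Psi|^9=\Omega(2^n)$.

**Theorem 5.** *There are LTL specifications $\varphi_n$ with unobservable inputs and length $O(n)$ such that every LTL compilation of $L_{\varphi_n}$ has length $2^{\Omega(n)}$, whatever auxiliary inputs and outputs it uses.*

## 7 Discussion

We have shown that unobservable inputs can be removed from an LTLf specification by a linear-size rewriting that keeps all terminating solutions. This adds an approach of a different kind to those in [1, 17]. An unmodified full-observability synthesizer can be run on the new formula, and the controller is obtained by fixing some of its inputs. Since the increase is linear, the standard synthesis algorithm still runs in time $2^{2^{O(|\varphi|)}}$.

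The lower bounds explain the form of the reduction. Witnesses supplied by the system alone can require exponentially long formulas. Allowing the environment to dispute them removes this cost, even though the deployed controller never faces a dispute. Over infinite traces, a dispute can settle whether the priorities were reported correctly, but the formula must still express the acceptance condition. This is what forces exponential length when subformulas are not shared.

Our results concern formula size, strategies and memory, and we have not evaluated the reduction experimentally. The DFA for $\psi_N$ has to remember enough of the play to check an audit, so it may be large even when the belief-state automaton is small. The constructions of Sections 5 and 6.1 simulate Turing machines and are not intended for implementation. The construction of Section 3 is more promising, because its soundness proof works for labels of any width. With $k$-bit labels and no claims other than the stop signal, it still captures every solution with at most $2^k$ states, so a tool could increase $k$ gradually. Given how far practice departed from worst-case analysis in [17], the value of such a procedure should be decided by experiment.

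## References

[1] N. Alon, S. Chakraborty, A. Duret-Lutz, D. Fried, L. M. Tabajara, M. Y. Vardi & S. Zhu (2026): *On-the-fly LTLf Synthesis under Partial Observability.* KR. arXiv:2604.26688.

[2] S. Bansal, Y. Li, L. M. Tabajara, M. Y. Vardi & A. Wells (2023): *Model Checking Strategies from Synthesis over Finite Traces.* ATVA. arXiv:2305.08319.

[3] R. Bloem, S. Schewe & A. Khalimov (2017): *CTL\* Synthesis via LTL Synthesis.* SYNT. arXiv:1711.10636.

[4] R. Canetti, B. Riva & G. N. Rothblum (2013): *Refereed Delegation of Computation.* Information and Computation 226.

[5] A. K. Chandra, D. Kozen & L. J. Stockmeyer (1981): *Alternation.* J. ACM 28(1).

[6] G. De Giacomo & M. Y. Vardi (2013): *Linear Temporal Logic and Linear Dynamic Logic on Finite Traces.* IJCAI.

[7] G. De Giacomo & M. Y. Vardi (2015): *Synthesis for LTL and LDL on Finite Traces.* IJCAI.

[8] G. De Giacomo & M. Y. Vardi (2016): *LTLf and LDLf Synthesis under Partial Observability.* IJCAI.

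[9] U. Feige & J. Kilian (1997): *Making Games Short.* STOC.

[10] G. Gottlob (1995): *NP Trees and Carnap's Modal Logic.* J. ACM 42(2).

[11] C. Hagemeier, G. De Giacomo & M. Y. Vardi (2025): *LTLf Synthesis under Unreliable Input.* AAAI. arXiv:2412.14728.

[12] O. Kupferman & M. Y. Vardi (1997): *Synthesis with Incomplete Informatio.* ICTL.

[13] D. Niwiński & I. Walukiewicz (1998): *Relating Hierarchies of Word and Tree Automata.* STACS.

[14] H. Palacios & H. Geffner (2009): *Compiling Uncertainty Away in Conformant Planning Problems with Bounded Width.* J. Artif. Intell. Res. 35.

[15] N. Piterman (2007): *From Nondeterministic Büchi and Streett Automata to Deterministic Parity Automata.* Logical Methods in Computer Science 3(3).

[16] A. Pnueli & R. Rosner (1989): *On the Synthesis of a Reactive Module.* POPL.

[17] L. M. Tabajara & M. Y. Vardi (2020): *LTLf Synthesis under Partial Observability: From Theory to Practice.* GandALF. arXiv:2009.10875.

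[18] M. Y. Vardi & L. J. Stockmeyer (1985): *Improved Upper and Lower Bounds for Modal Logics of Programs.* STOC.

[19] K. Wagner (1979): *On ω-Regular Sets.* Information and Control 43(2).

[20] S. Zhu, L. M. Tabajara, J. Li, G. Pu & M. Y. Vardi (2017): *Symbolic LTLf Synthesis.* IJCAI.
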